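\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\nF}[1]{\lVert#1\rVert_F}
\newcommand{\nop}[1]{\lVert#1\rVert_{\mathrm{op}}}
\newcommand{\nq}[1]{\bigl\lVert#1\bigr\rVert_{L^q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}

\title{A quadratic statistical--computational gap for differential networks
in multi-source non-paranormal graphical models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two well-conditioned non-paranormal graphical models on $d$ variables are
observed through sources with unknown margins. Both networks may be dense. At
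most $s$ partial correlations differ between them, each by at least a constant.
We determine how the sample size needed to detect a change depends on
computation. For $\log^3d\le s\le d^{1/3}$, statistics built from $t$ variables
at a time need order
\[
 s\Bigl(\frac{\log d}{t}+\sqrt{\frac{\log d}{t}}\Bigr),\qquad 2\le t\lesssim s,
\]
observations, and a rank test running in time $d^{t+O(1)}$ attains this bound.
Over all tests, the optimal sample size is of order $\sqrt{s\log d}$. For bounded
$t$ it is the square of this, $s\log d$. The gap is caused by the unknown scales
of the variables: on a common scale, order $\log d$ observations suffice in
polynomial time. For learning the changed edges, a polynomial-time method
succeeds with order $s\log d$ observations, while exhaustive search makes only
$o(s)$ errors once the sample size is much larger than $s^{3/4}\log d$.
\end{abstract}

\section{Introduction}

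A graphical model records which variables of a system interact directly. When
the system is observed in two states, such as drug-sensitive and drug-resistant
tumors, the object of interest is the set of interactions that changed. This set
is the differential network. One would like to find it from few samples, in
reasonable time, and from data collected on different measurement platforms.

Existing methods estimate the two networks separately, estimate them jointly, or
estimate their difference directly; see \cite{Shojaie} for a review. The direct
approach is the one that allows both networks to be dense. Zhao, Cai and Li
\cite{ZCL} based it on a linear equation for the difference of the precision
matrices, and Yuan et al.\ \cite{Yuan} on the penalized D-trace loss. For a
difference with $s$ nonzero entries, Cai and Zhang \cite{CZ} obtained Frobenius
error $\sqrt{s\log d/n}$ from $n\gtrsim s\log d$ samples, and Zhao, Ma and Kolar
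\cite{ZMK} proved a minimax result under further norm constraints. Xu and Gu
\cite{XuGu} gave a rank-based estimator.

Nikahd and Motahari \cite{NM} considered many sources per class, each with its
own unknown monotone transformations. They computed the exact D-trace solution
path and obtained a sample complexity of the same order as in \cite{Yuan}. Their
work raises the question of whether unknown margins can be accommodated at no
cost in either samples or time. Their analysis assumes that the precision
difference is sparse after the latent variances are set to one. However,
changing a single edge also changes the variances, and the standardized
difference can then be full (Remark~\ref{rem:scale}). The notion of a changed
edge that does not depend on scale is a changed partial correlation. Liu
\cite{Liu} studied this notion for networks that are individually sparse.

In this paper, we show that for this notion of change unknown margins have a
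cost, and that it is partly statistical and partly computational.

In terms of speed, we find the whole tradeoff curve for detecting a change
(Theorems~\ref{thm:scan} and~\ref{thm:lower}). Computation is measured by
coordinate degree \cite{Hopkins,Kunisky}, which generalizes polynomial degree.
The lower bound rests on a form of Simpson's paradox: order $s$ partial
correlations can all increase by a constant while every ordinary correlation
moves by only $O(s^{-1/2})$. Statistical--computational gaps are known for sparse
principal components \cite{BR,DKWB} and for sparse matrix detection \cite{CW},
and \cite{DKWB} gives a comparable curve. In those problems the sparse signal is
spread over individually tiny entries. Here every change has constant size, the
changed edges are disjoint, and the models are well conditioned. We know of no
earlier gap for differential networks in this regime.

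In terms of accuracy, we prove that the unrestricted sample complexity of
detection is of order $\sqrt{s\log d}$. Under the assumption of \cite{NM} it is
$O(\log d)$ for every $s$ (Remark~\ref{rem:easy}). Earlier lower bounds for
detecting structural changes \cite{GNS17,GNS20} are information-theoretic and
concern networks of bounded degree.

In terms of learning, we show that order $s\log d$ observations suffice to
recover all changed edges in polynomial time, and that exhaustive search recovers
almost all of them from polynomially fewer (Theorem~\ref{thm:learn}).

Section~\ref{sec:methods} contains the model, the algorithms and their
guarantees. Section~\ref{sec:results} contains the hard instance and the lower
bounds. Section~\ref{sec:concl} states what remains open. The proofs are in the
appendices.

\subsection{Notations}
We write $[d]=\{1,\dots,d\}$, and $X_A$ for the principal submatrix of $X$ on a
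set $A$. The Frobenius, operator, entrywise $\ell_1$ and entrywise maximum norms
are $\nF{X}$, $\nop{X}$, $\norm{X}_1$ and $\norm{X}_\infty$. We put
$\langle X,Y\rangle=\tr(XY^\top)$. The entrywise product is $\circ$ and the
Kronecker product is $\otimes$. For a random variable,
$\norm{\xi}_{L^q}=(\E|\xi|^q)^{1/q}$. Positive constants $c,C$ may change from
line to line. They depend only on the spectral bound $M$ below, and in the lower
bounds they are absolute. We assume $d\ge8$.

\section{Material and methods}\label{sec:methods}

\subsection{Non-paranormal graphical models}
A vector $\mathbf x\in\mathbb R^d$ is non-paranormal with correlation matrix
$\Sigma$ if $(f_j(x_j))_{j\in[d]}\sim N(0,\Sigma)$ for some strictly increasing
functions $f_j$ \cite{LLW}. With $\Theta=\Sigma^{-1}$, the partial correlations
are
\[
 \rho_{jl}=-\Theta_{jl}/\sqrt{\Theta_{jj}\Theta_{ll}},\qquad j\ne l .
\]
They vanish exactly on the non-edges, they determine $\Sigma$, and they do not
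change when the latent variables are rescaled.

\begin{remark}\label{rem:scale}
Take a Gaussian precision matrix $I-W$, where $W$ has zero diagonal, positive
off-diagonal entries and small norm. Increase one edge weight slightly. By the
series $(I-W)^{-1}=\sum_kW^k$, every variance increases. Standardization
multiplies the precision entry $(j,l)$ by the two standard deviations, so every
entry of the standardized precision matrix changes. Only one partial correlation
changes.
\end{remark}

\subsection{Problem setting}
As in \cite{NM}, the first class consists of independent samples from any number
of sources. They share $\Sigma$, and each source has its own unknown functions
$f_j$. The second class is independent of the first and has correlation matrix
$\Sigma'$; its quantities carry a prime. Every source has at least two
observations. The class sizes are $m,m'$, and $n=\min(m,m')$.

A pair $\{j,l\}$ is a \emph{changed edge} if $\rho'_{jl}\ne\rho_{jl}$. For
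$s\ge1$ and $0<\theta\le1$, let $\mathcal P(s,\theta,M)$ be the set of
$(\Sigma,\Sigma')$ such that both spectra lie in $[1/M,M]$, there are at most $s$
changed edges, and $|\rho'_{jl}-\rho_{jl}|\ge\theta$ on each of them.
\emph{Detection} means deciding whether any edge changed. \emph{Learning} means
finding $\sign(\rho'_{jl}-\rho_{jl})\in\{-1,0,1\}$ for each pair $j<l$.

A statistic has \emph{coordinate degree} at most $t$ if it is a sum of
square-integrable functions, each involving at most $t$ of the $d$ variables
\cite{Hopkins,Kunisky}. Each summand may use all observations of its variables in
both classes, in an arbitrary way. Examples are polynomials of degree $t$ in the
data, and polynomials of degree $t/2$ in the rank correlations. Define
\begin{equation}\label{eq:curve}
 n_t=s\Bigl(\frac{\log d}{t}+\sqrt{\frac{\log d}{t}}\Bigr),\qquad 2\le t\le 2s .
\end{equation}

\begin{remark}\label{rem:easy}
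Suppose instead that $\Delta=\Theta-\Theta'\neq0$ has all its nonzero entries of
size at least $\theta$, as in the sign consistency theorem of \cite{NM}. Then
\[
 \langle\Delta,\Sigma'-\Sigma\rangle=\tr(\Delta\Sigma\Delta\Sigma')
 \ge M^{-2}\nF{\Delta}^2\ge\theta M^{-2}\norm{\Delta}_1 ,
\]
so $\norm{\Sigma'-\Sigma}_\infty\ge\theta/M^2$. Comparing entries detects the
change from $C\theta^{-2}\log d$ observations, for every $s$. The same holds for
Gaussian covariance matrices observed on a common scale.
\end{remark}

Our upper bounds use a version of the equation of \cite{ZCL} in which the scales
are unknown. Let $V^*$ be the set of endpoints of the changed edges. Let $Q^*$ be
diagonal with $Q^*_{jj}=(\Theta'_{jj}/\Theta_{jj})^{1/2}$, and put
$B^*=\Theta Q^*-(Q^*)^{-1}\Theta'$. Direct substitution gives
\begin{equation}\label{eq:B}
 B^*_{jj}=0,\qquad
 B^*_{jl}=\sqrt{\Theta_{jj}\Theta'_{ll}}\,(\rho'_{jl}-\rho_{jl}),\qquad
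 Q^*\Sigma'-\Sigma(Q^*)^{-1}=\Sigma B^*\Sigma' .
\end{equation}
Since $\Theta_{jj},\Theta'_{jj}\in[1,M]$, we have
$Q^*_{jj}\in[M^{-1/2},M^{1/2}]$ and $\nop{B^*}\le2M^{3/2}$. Also
$|B^*_{jl}|\ge\theta$ on changed edges. For a positive diagonal matrix $Q$ and a
matrix $B$ with zero diagonal, both indexed by $A\subseteq[d]$, define
\[
 G_A(Q,B)=Q\Sigma'_A-\Sigma_AQ^{-1}-\Sigma_AB\Sigma'_A .
\]

\begin{lemma}\label{lem:id}
If $A\supseteq V^*$, then $G_A(Q^*_A,B^*_A)=0$, and for all such $Q$ and $B$,
\[
 \nF{B-B^*_A}\le3M^3\nF{G_A(Q,B)} .
\]
\end{lemma}
The proof is in Appendix~\ref{app:id}.

\subsection{Algorithms}\label{sec:alg}
Section~\ref{sec:cov} constructs two independent estimates
$(\hat\tau^{(i)},\hat\Sigma^{(i)})$, $i=1,2$, of Kendall's matrix
$\tau=\frac2\pi\arcsin\Sigma$ and of $\Sigma$, and likewise for the second class.
Functions such as $\arcsin$ act entrywise.

\paragraph{Detection.}
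Algorithm~\ref{alg:scan} scans the sets of at most $t$ variables. It uses an
unbiased estimate of a squared Frobenius distance, in the spirit of \cite{LC},
with a threshold computed from the data. The count $Z$ has coordinate degree at
most $t$ and takes time $nd^{t+O(1)}$ to compute.

\begin{algorithm}[h]
\caption{Rank scan of order $t$}\label{alg:scan}
\begin{algorithmic}[1]
\REQUIRE an integer $t\ge2$ and a constant $K=K(M)$
\STATE Put $D^{(i)}=\hat\tau^{(i)}-\hat\tau'^{(i)}$ for $i=1,2$.
\STATE For each $A$ with $2\le|A|\le t$, put $x_A=|A|\log d/n$ and
$\lambda_A=K\bigl(\sqrt{x_A}\,\nF{D^{(2)}_A}+x_A\nop{D^{(2)}_A}\bigr)$.
\STATE Let $Z$ be the number of these sets with
$\langle D^{(1)}_A,D^{(2)}_A\rangle>\lambda_A$.
\ENSURE report a change if $Z\ge1$
\end{algorithmic}
\end{algorithm}

\paragraph{Learning by exhaustive search.}
Let $\hat G^{(i)}_A$ be $G_A$ with $\hat\Sigma^{(i)},\hat\Sigma'^{(i)}$ in place
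of $\Sigma,\Sigma'$. A \emph{candidate} is a pair $(V,B)$ with $|V|\le2s$, where
$B$ is supported on $V\times V$, has zero diagonal and at most $2s$ nonzero
entries, and satisfies $\nop{B}\le2M^{3/2}$. Choose a candidate
$(\hat V,\hat B)$ minimizing
\begin{equation}\label{eq:minmax}
 \max_{A\supseteq V,\ |A|\le4s}\ \min_{Q}\
 \bigl\langle\hat G^{(1)}_A(Q,B_A),\,\hat G^{(2)}_A(Q,B_A)\bigr\rangle ,
\end{equation}
where $Q$ is diagonal with entries in $[M^{-1/2},M^{1/2}]$. For $j<l$, report
$\sign\hat B_{jl}$ if $|\hat B_{jl}|\ge\theta/2$, and zero otherwise.

\paragraph{Learning in polynomial time.}
This method uses forward selection with a conditional-variance potential, a
familiar device for a single graphical model \cite{KKMM}. Put
$\varepsilon=c\theta$ with $c=c(M)$ small. For each pair $j<l$, start from
$A=\{j,l\}$. As long as
\[
 \bigl|\bigl(S_{i,A}(S_A)^{-1}\bigr)_a\bigr|>\varepsilon/\sqrt s
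 \quad\text{for some } i\notin A,\ a\in\{j,l\},\
 S\in\{\hat\Sigma^{(1)},\hat\Sigma'^{(1)}\},
\]
add such an $i$ to $A$. Stop with failure if a matrix is not positive definite.
Let $T_{jl}$ be the partial correlation of $j,l$ computed from
$\hat\Sigma'^{(1)}_A$, minus the one computed from $\hat\Sigma^{(1)}_A$. Report
$\sign T_{jl}$ if $|T_{jl}|\ge\theta/2$, and zero otherwise.

\subsection{Covariance matrix estimation}\label{sec:cov}
Split each source into disjoint pairs of observations
$\mathbf x,\tilde{\mathbf x}$, and keep the vectors
$\mathbf b=\sign(\mathbf x-\tilde{\mathbf x})$. These are independent and
distributed as the sign of an $N(0,\Sigma)$ vector, whatever their source. There
are at least $n/3$ of them. From a group of $h=\lfloor n/6\rfloor$ such vectors,
form
\[
 \hat\tau=\frac1h\sum_{a=1}^h\mathbf b_a\mathbf b_a^\top,\qquad
 \hat\Sigma=\sin\Bigl(\frac\pi2\hat\tau\Bigr).
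\]
Then $\E\hat\tau=\tau$. This is the pooled estimator of \cite{NM} for sources of
size two, without the semidefinite projection. Two disjoint groups give the two
copies. We need the following bounds far into the tail, and also for sets larger
than the sample.

\begin{lemma}\label{lem:conc}
Let $|A|=u$, let $N$ be a fixed $u\times u$ matrix, and let
$S\in\{\hat\tau,\hat\Sigma\}$. For $q\ge2$,
\begin{equation}\label{eq:c1}
 \nq{\langle N,S_A-\E S_A\rangle}\le C\Bigl(\sqrt{q/h}\,\nF N+(q/h)\nop N\Bigr).
\end{equation}
If also $q\ge u$, then with $\Lambda=1+q/h$,
\begin{equation}\label{eq:c2}
 \nq{\nop{S_A}}\le C\Lambda,\qquad
 \nq{\nF{S_AN}}\le C\bigl(\sqrt\Lambda\,\nF N+\Lambda\nop N\bigr).
\end{equation}
Moreover,
\begin{equation}\label{eq:c3}
 \nF{\E\hat\Sigma_A-\Sigma_A}\le C\bigl(\sqrt u/h+u/h^{3/2}\bigr).
\end{equation}
\end{lemma}
The proof is in Appendix~\ref{app:conc}.

\begin{theorem}\label{thm:scan}
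Let $(\Sigma,\Sigma')\in\mathcal P(s,\theta,M)$, $2\le t\le2s$ and
$n\ge C\theta^{-2}n_t$. If no edge changed, Algorithm~\ref{alg:scan} has
$\E Z^2\le1/d$, and hence $\PP(Z\ge1)\le1/d$. If some edge changed, then
$\PP(Z\ge1)\ge1-C/d$.
\end{theorem}
The proof is in Appendix~\ref{app:scan}.

\begin{theorem}\label{thm:learn}
Let $(\Sigma,\Sigma')\in\mathcal P(s,\theta,M)$. Each of the following holds with
probability at least $1-1/d$.
\begin{enumerate}
\item[(a)] If $n\ge\max(6,\sqrt s)$, exhaustive search is wrong on at most
$C\theta^{-2}(\Lambda^2\sqrt s+\Lambda^4)$ pairs, where $\Lambda=1+s\log d/n$.
For fixed $\theta$ and $M$, this is $o(s)$ when $s\to\infty$ and
$n/(s^{3/4}\log d)\to\infty$.
\item[(b)] If $n\ge C\theta^{-4}s\log d$, the polynomial-time method is correct
on every pair.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:learn}.

\section{Results}\label{sec:results}
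We now construct changes that are hidden from all small sets of variables, and
use them to show that the curve \eqref{eq:curve} cannot be improved.

\subsection{A synthetic model}\label{sec:hard}
For $x\in[1,10]$ consider
\[
 \Omega_1=\begin{pmatrix}100/x&-98\\-98&100x\end{pmatrix},\quad
 \Omega_2=\begin{pmatrix}100&-97\\-97&100\end{pmatrix},\quad
 J=\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad \Omega_i'=\Omega_i-J .
\]
All four matrices $\Omega_i,\Omega_i'$ are positive definite, and passing from
$\Omega_i$ to $\Omega_i'$ increases the correlation for both $i$. Form the pooled
covariance matrices
\[
 \bar\Gamma=\tfrac15\Omega_1^{-1}+\tfrac45\Omega_2^{-1},\qquad
 \bar\Gamma'=\tfrac15(\Omega_1')^{-1}+\tfrac45(\Omega_2')^{-1}.
\]
With $y=591/1584$ and $y'=99/199$, their correlations are
\[
 \gamma=\frac{0.98y+0.97}{\sqrt{(1+xy)(1+y/x)}},\qquad
 \gamma'=\frac{0.99y'+0.98}{\sqrt{(1+xy')(1+y'/x)}} .
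\]
At $x=1$ we have $\gamma<0.98<\gamma'$. At $x=10$ we have
$\gamma=0.602\ldots>0.587\ldots=\gamma'$. Fix an $x$ with $\gamma=\gamma'$. Then
$F\bar\Gamma'F=\bar\Gamma$ for a positive diagonal matrix $F$, so the pooled
matrices differ only in scale.

Next we realize this pooling inside a single Gaussian model. Let $p$ be the power
of $5$ with $s/5<p\le s$. For a $p\times p$ orthogonal projection $\Pi$, define
covariance matrices on $p$ pairs of variables by
\begin{equation}\label{eq:hard}
\begin{aligned}
 \Gamma&=\Pi\otimes\Omega_1^{-1}+(I-\Pi)\otimes\Omega_2^{-1},\\
 \Gamma'&=\Pi\otimes F(\Omega_1')^{-1}F+(I-\Pi)\otimes F(\Omega_2')^{-1}F .
\end{aligned}
\end{equation}
Then
\[
 \Gamma^{-1}=\Pi\otimes\Omega_1+(I-\Pi)\otimes\Omega_2,\qquad
 (I\otimes F)(\Gamma')^{-1}(I\otimes F)=\Gamma^{-1}-I\otimes J .
\]
The diagonal entries of $\Gamma^{-1}$ are at most $1000$. Hence exactly $p$
disjoint edges change, each by at least $\theta_0=10^{-3}$. On the other hand,
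both $\Gamma$ and $\Gamma'$ equal $I\otimes\bar\Gamma$ plus the Kronecker product
of
\[
 H=\Pi-I/5
\]
with a fixed $2\times2$ matrix. Appendix~\ref{app:lower} gives a projection with
$\norm H_\infty\le p^{-1/2}$.

Divide the $d$ variables into $d_0=\lfloor d/2\rfloor$ pairs, called
\emph{units}. A leftover variable is independent noise. Under the null law
$\PP_0$, each class has $n$ observations and all units are independent
$N(0,\bar\Gamma)$. Under a \emph{planted law} $\PP_1$, we first draw $\Pi$ from a
prior and independently draw a uniformly random ordered list of $p$ distinct
units. These units have covariance \eqref{eq:hard} in the two classes, and the
others are as under $\PP_0$. All the resulting pairs of correlation matrices lie
in $\mathcal P(s,\theta_0,M_0)$ for an absolute constant $M_0$. The data are
Gaussian, so the unknown transformations are only rescalings. The division into
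sources is arbitrary.

\subsection{Lower bounds}

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ such that the following holds for all large
$d$ and $\log^3d\le s\le d^{1/3}$.
\begin{enumerate}
\item[(a)] If $2\le t\le cs$ and $n\le c\,n_t$, there is a planted law $\PP_1$
such that every statistic $f$ of coordinate degree at most $t$ in $L^2(\PP_0)$
satisfies
\[
 |\E_1f-\E_0f|\le Cd^{-1/12}\sqrt{\operatorname{Var}_0f}.
\]
\item[(b)] If $n\le c\sqrt{s\log d}$, there is a planted law $\PP_1$ whose total
variation distance from $\PP_0$ tends to zero as $d\to\infty$. Thus the two
worst-case error probabilities of any test sum to at least $1-o(1)$.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:lower}.

Fix $M\ge M_0$ and $\theta\le\theta_0$. Below $c\,n_t$, no statistic of degree
$t$ shifts by even a fixed fraction of its null standard deviation. Above
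$C\theta^{-2}n_t$, the statistic $Z$ shifts by an unbounded multiple of it and
gives a consistent test. For $cs\le t\le2s$ we have $n_t\asymp\sqrt{s\log d}$,
and part (b) applies to all tests. The thresholds for detection are therefore as
follows.
\begin{center}
\begin{tabular}{lcccc}
\hline
Coordinate degree & bounded & $t\le\log d$ & $\log d\le t\le s$ & unrestricted\\
Order of sample size & $s\log d$ & $s\log d/t$ & $s\sqrt{\log d/t}$ &
$\sqrt{s\log d}$\\
\hline
\end{tabular}
\end{center}

\begin{remark}
Part (a) is an unconditional statement about a restricted class of statistics.
Failure at polylogarithmic degree is commonly taken as evidence against all
polynomial-time algorithms \cite{Hopkins,Kunisky}, but that step is conjectural.
Here it predicts that efficient detection needs $s$ observations, up to
logarithmic factors.
\end{remark}

\begin{remark}
A learner that makes at most $s/10$ errors distinguishes $\PP_0$ from $\PP_1$ by
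counting its reported edges. So learning needs $c\sqrt{s\log d}$ observations,
and an efficient learner would give an efficient test. By
Theorem~\ref{thm:learn}(a), learning is statistically possible well inside the
range where Theorem~\ref{thm:lower}(a) rules out tests of polylogarithmic degree,
for instance at $n=s^{4/5}$ when $s$ is a power of $d$.
\end{remark}

\section{Conclusions}\label{sec:concl}
Unknown margins remove the information in the variances, and the variances can
be the only easily visible trace of a rewiring. As a result, the sample
complexity of detecting $s$ changes of constant size rises from order $\log d$ to
order $\sqrt{s\log d}$, and to order $s\log d$ at bounded coordinate degree. The
curve \eqref{eq:curve} gives every intermediate case up to constants.

Two questions remain open. For learning with $o(s)$ errors, our bounds place the
statistical exponent of $s$ between $1/2$ and $3/4$ without determining it. We
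also do not have a reduction from a standard hard problem such as planted clique.

\appendix

\section{Proof of Lemma \ref{lem:id}}\label{app:id}
The matrix $B^*$ is supported on $A\times A$. Restricting the last identity in
\eqref{eq:B} to $A\times A$ therefore gives $G_A(Q_A^*,B_A^*)=0$. Put
$X=Q-Q_A^*$ and $Y=Q^{-1}-(Q_A^*)^{-1}$. By subtraction,
\[
 R:=(\Sigma_A)^{-1}G_A(Q,B)(\Sigma'_A)^{-1}
 =(\Sigma_A)^{-1}X-Y(\Sigma'_A)^{-1}-(B-B_A^*).
\]
The matrix $B-B_A^*$ has zero diagonal, the numbers $X_{jj}$ and $-Y_{jj}$ have
the same sign, and the inverse of a correlation matrix has diagonal entries at
least one. Hence $|R_{jj}|\ge|X_{jj}|+|Y_{jj}|$, so $\nF X,\nF Y\le\nF R$. It
follows that
\[
 \nF{B-B_A^*}\le(1+2M)\nF R\le3M^3\nF{G_A(Q,B)}. \qquad\qed
\]

\section{Proof of Lemma \ref{lem:conc}}\label{app:conc}
Say that a random vector $w$ satisfies $\mathrm{HW}(\kappa)$ if, for all matrices
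$X$ and all $q\ge2$,
\[
 \nq{w^\top Xw-\E w^\top Xw}\le\kappa\bigl(\sqrt q\,\nF X+q\nop X\bigr).
\]
We use two forms of the Hanson--Wright inequality. A vector with independent
centered coordinates bounded by $2$ satisfies $\mathrm{HW}(C)$ \cite{RV}. A
centered $L$-Lipschitz image of a standard Gaussian vector satisfies
$\mathrm{HW}(CL^2)$ \cite{Adamczak}. We also use Schur's bound: entrywise
multiplication by a correlation matrix increases neither $\nop\cdot$ nor
$\nF\cdot$. In particular $\nop\tau\le M$, because the series for
$\frac2\pi\arcsin$ writes $\tau$ as a convex combination of entrywise powers of
$\Sigma$.

\paragraph{Sign vectors.}
Let $b=\sign z$, where $z$ is centered Gaussian, of any dimension, with
covariance spectrum in $[1/M,M]$. We show that $b$ satisfies $\mathrm{HW}(C)$.
Following Barber and Kolar \cite{BK}, write $z=y+g/\sqrt M$ with $y$ Gaussian and
$g$ an independent standard Gaussian vector. Then $\mu=\E[b\mid y]$ has
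coordinates $2\Phi(\sqrt My_i)-1$. It is a centered $C$-Lipschitz image of a
standard Gaussian vector. Given $y$, the vector $\zeta=b-\mu$ has independent
centered coordinates bounded by $2$.

Since $b_i^2=1$, we may take $X$ symmetric with zero diagonal, at the cost of a
factor $2$ in $\nop X$. Write
\[
 b^\top Xb=\mu^\top X\mu+2\zeta^\top X\mu+\zeta^\top X\zeta .
\]
The last two terms have conditional mean zero. The quoted inequalities handle the
first and third terms. By Hoeffding's inequality, the second has $L^q$ norm at
most $C\sqrt q\,\nq{\norm{X\mu}_2}$. The Gaussian Poincar\'e inequality gives
$\E\norm{X\mu}_2^2\le C\nF X^2$. Gaussian concentration then gives
$\nq{\norm{X\mu}_2}\le C(\nF X+\sqrt q\nop X)$, as needed.

\paragraph{Products of sign vectors.}
Let $w=b_1\circ\dots\circ b_k$ for independent copies of $b$, and put
$T=\E bb^\top$. With $v=b_1\circ\dots\circ b_{i-1}$,
\[
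 \E[w^\top Xw\mid b_1,\dots,b_i]
 =b_i^\top\bigl(X\circ vv^\top\circ T^{\circ(k-i)}\bigr)b_i .
\]
Apply the previous step and Schur's bound to each of the $k$ martingale
increments. This shows that $w$ satisfies $\mathrm{HW}(Ck)$.

\paragraph{The sine transform.}
For $x_a\in\{-1,1\}$ and $\phi=\pi/(2h)$ we have
$\exp(\mathrm i\phi\sum_ax_a)=\prod_a(\cos\phi+\mathrm ix_a\sin\phi)$. Taking
imaginary parts in each entry gives
\[
 \hat\Sigma=\sum_{k\le h,\ k\text{ odd}}\beta_kU_k,\qquad
 |\beta_k|=\binom hk\cos^{h-k}\phi\,\sin^k\phi\le\frac{(\pi/2)^k}{k!}.
\]
Here $U_k$ is the average of $ww^\top$ over all entrywise products $w$ of $k$
distinct vectors $\mathbf b_a$. Note that $U_1=\hat\tau$.

We use Hoeffding's representation of a U-statistic as an average over
permutations of the sample. It writes $(U_k)_A$ as an average of matrices each
distributed as $W^\top W/r$, where $r=\lfloor h/k\rfloor\ge h/(2k)$ and the $r$
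rows of $W$ are independent products of $k$ sign vectors restricted to $A$. The
vectorization of $W$ satisfies $\mathrm{HW}(Ck)$, and its covariance has norm at
most $M$. Taking $X=I_r\otimes N/r$ and $X=I_r\otimes NN^\top$ gives
\begin{align*}
 \nq{\langle N,W^\top W-\E W^\top W\rangle/r}
 &\le Ck\bigl(\sqrt{q/r}\,\nF N+(q/r)\nop N\bigr),\\
 \nq{\nF{WN}^2}&\le Ck\bigl(r\nF N^2+q\nop N^2\bigr).
\end{align*}
Apply the second bound to each point of a $1/2$-net of the unit sphere with at
most $5^u$ points. For $q\ge u$ this gives $\nq{\nop W^2}\le Ck(r+q)$. Since
$\nF{W^\top WN}\le\nop W\nF{WN}$, the Cauchy--Schwarz inequality shows that
$W^\top W/r$ satisfies \eqref{eq:c1} and \eqref{eq:c2} with constant $Ck^2$. By
the triangle inequality so does $U_k$. As $\sum_kk^2|\beta_k|\le C$, both bounds
hold for $\hat\tau$ and $\hat\Sigma$.

Finally, Taylor's formula with a third-order remainder gives
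$|\E\hat\Sigma_{jl}-\Sigma_{jl}|\le C(|\Sigma_{jl}|/h+h^{-3/2})$. Together with
$\nF{\Sigma_A}\le M\sqrt u$, this proves \eqref{eq:c3}. \qed

\medskip
Below we turn moment bounds into probability bounds by Markov's inequality:
$|\xi|\le e\norm\xi_{L^q}$ with probability at least $1-e^{-q}$.

\section{Proof of Theorem \ref{thm:scan}}\label{app:scan}
Put $D=\tau-\tau'$. Condition on $D^{(2)}$ and apply \eqref{eq:c1} with
$q=4|A|\log d$. If $K$ is large enough, then
\begin{equation}\label{eq:null}
 \PP\bigl(|\langle D^{(1)}_A-D_A,D^{(2)}_A\rangle|>\lambda_A\bigr)\le d^{-4|A|}.
\end{equation}
If no edge changed, then $\Sigma=\Sigma'$ and $D=0$. Hence
$\norm Z_{L^2}\le\sum_{u\ge2}d^ud^{-2u}\le2d^{-2}$.

Now suppose that some edge changed, and put $r=|V^*|\in[2,2s]$. Apply
Lemma~\ref{lem:id} with $A=V^*$, $Q=I$ and $B=0$. Since the sine is Lipschitz,
\[
 \nF{D_{V^*}}^2\ge c\nF{(\Sigma'-\Sigma)_{V^*}}^2\ge c\nF{B^*}^2\ge cr\theta^2 .
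\]
Let $u=\min(t,r)$. The matrix $D$ has zero diagonal, so averaging over the
subsets of $V^*$ of size $u$ gives a deterministic set $A$ with
\begin{equation}\label{eq:signal}
 a^2:=\nF{D_A}^2\ge\frac{u(u-1)}{r(r-1)}\nF{D_{V^*}}^2\ge\frac{c\theta^2u^2}{r}.
\end{equation}
The assumption on $n$ implies $n\ge C\log d$. With probability at least $1-C/d$,
\begin{gather*}
 \langle D_A,D_A^{(2)}\rangle\ge a^2-Ca\sqrt{\log d/n},\qquad
 \nop{D_A^{(2)}}\le C(1+u/n),\\
 \nF{D_A^{(2)}-D_A}^2\le C(u^2+\log d)/n .
\end{gather*}
The first bound follows from \eqref{eq:c1}, and the second from \eqref{eq:c2}
with $q=u+\log d$. For the third, take $q=\lceil\log d\rceil$ and split the $u^2$
entries into at most $u^2/q+1$ groups of size at most $q$. By \eqref{eq:c1} and a
net with at most $5^q$ points, the Euclidean norm of each group has $L^q$ norm at
most $C\sqrt{q/n}$. Sum the squares in $L^{q/2}$.

By these bounds and \eqref{eq:null}, the set $A$ is counted with probability at
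least $1-C/d$, provided that
\[
 a^2>C\Bigl(\sqrt{x_A}\,\bigl(a+u/\sqrt n\bigr)+x_A(1+u/n)\Bigr).
\]
By \eqref{eq:signal}, it is enough that
\[
 \theta^2\ge C\Bigl(\frac rn\Bigl(\frac{\log d}u+\sqrt{\frac{\log d}u}\Bigr)
 +\frac{r\log d}{n^2}\Bigr).
\]
Since $r,t\le2s$, we have $r/u\le2s/t$, $r/\sqrt u\le2s/\sqrt t$ and
$r\log d\le4n_t^2$. The right side is thus at most $C(n_t/n+n_t^2/n^2)$, and the
condition follows from the assumption on $n$. \qed

\section{Proof of Theorem \ref{thm:learn}}\label{app:learn}

\paragraph{Part (a).}
We first show that, with probability at least $1-1/d$,
\begin{equation}\label{eq:unif}
 \Bigl|\bigl\langle\hat G^{(1)}_A(Q,B_A),\hat G^{(2)}_A(Q,B_A)\bigr\rangle
 -\nF{G_A(Q,B_A)}^2\Bigr|\le\delta:=C(\Lambda^2\sqrt s+\Lambda^4)
\end{equation}
for all triples $(A,Q,B)$ that occur in \eqref{eq:minmax}. The entries of the
estimators are bounded by one. So for each $A$, both terms in \eqref{eq:unif} are
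$Cd^5$-Lipschitz in $(Q,B)$ in the Frobenius norm. It suffices to treat a
$d^{-5}$-net of the triples, which can be chosen with at most $d^{Cs}$ points.
Fix one of these points. We apply Lemma~\ref{lem:conc} with $q=C's\log d$, where
$C'$ is large enough for the union bound. Then $1+q/h\le C\Lambda$.

The inner product in \eqref{eq:unif} is a sum of nine traces. Each is the trace
of a product of deterministic matrices of operator norm at most $C$ and of at
most four independent estimators, each occurring once. Replace the estimators by
their targets one at a time. Each replacement costs
$\langle\hat\Sigma_A-\Sigma_A,N\rangle$ or its analogue for the second class.
Here $N$ is a product of the same kind containing $j\le3$ of the other
estimators. Building this product from right to left and applying \eqref{eq:c2}
conditionally gives, by induction on $j$,
\[
 \nop N\le C\Lambda^j,\qquad \nF N\le C(\Lambda^{j/2}\sqrt s+\Lambda^j),
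\]
outside an event of probability $Ce^{-q}$. Since $n\ge\sqrt s$, the bias
\eqref{eq:c3} is at most $C\sqrt{s/n}\le C\sqrt\Lambda$. By \eqref{eq:c1},
applied conditionally on $N$, the cost of the replacement is at most
\[
 C\bigl(\sqrt\Lambda\,\nF N+\Lambda\nop N\bigr)\le C(\Lambda^2\sqrt s+\Lambda^4),
\]
outside a further event of probability $e^{-q}$. This proves \eqref{eq:unif}.

Suppose that \eqref{eq:unif} holds. By Lemma~\ref{lem:id}, the value of
\eqref{eq:minmax} at the candidate $(V^*,B^*)$ is at most $\delta$. So is the
value at $(\hat V,\hat B)$. Taking $A=\hat V\cup V^*$, we find a $Q$ with
$\nF{G_A(Q,\hat B_A)}^2\le2\delta$. Lemma~\ref{lem:id} now gives
$\nF{\hat B-B^*}^2\le18M^6\delta$. Each wrongly reported pair contributes at
least $\theta^2/4$ to this sum, which proves (a).

\paragraph{Part (b).}
Put $k=\lceil3+2s+8Ms/\varepsilon^2\rceil$. Apply \eqref{eq:c1} with
$q=Ck\log d$ to $N=vv^\top$, for $v$ in a $1/4$-net of the unit sphere on each
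set of size at most $k$, and use \eqref{eq:c3}. If
$n\ge C\varepsilon^{-4}s\log d$, then with probability at least $1-1/d$ all
principal submatrices of size at most $k$, in both classes, are estimated within
$\varepsilon$ in operator norm. We work on this event and take
$\varepsilon\le1/(2M)$.

Fix $j<l$. By block inversion,
\[
 \bigl((S_{A\cup\{i\}})^{-1}\bigr)_{aa}=\bigl((S_A)^{-1}\bigr)_{aa}
 +\frac{\bigl(S_{i,A}(S_A)^{-1}\bigr)_a^2}{1-S_{i,A}(S_A)^{-1}S_{A,i}},
\]
and the denominator lies in $(0,1]$. Consider the four numbers
$((S_A)^{-1})_{aa}$ given by the two classes and $a\in\{j,l\}$. None of them
decreases, each is at most $2M$, and their sum increases by at least
$\varepsilon^2/s$ per step. So the selection stops within $8Ms/\varepsilon^2$
steps.

For the final set $A$, put $\Psi=(\Sigma_A)^{-1}$ and
$v_a=\Sigma_{:,A}\Psi e_a$ for $a\in\{j,l\}$, and define $\Psi',v_a'$ likewise.
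The vector $v_a$ equals $e_a$ on $A$. On $V^*\setminus A$ its norm is at most
$C\varepsilon$, by the stopping rule and the accuracy on $A\cup V^*$. Restrict
the last identity in \eqref{eq:B} to $A\times A$, and multiply by $\Psi$ on the
left and $\Psi'$ on the right. For $a,b\in\{j,l\}$ this gives
\[
 \Psi_{ab}Q^*_{bb}-\Psi'_{ab}/Q^*_{aa}=v_a^\top B^*v_b'=B^*_{ab}+O(\varepsilon).
\]
The cases $a=b$ give $Q^*_{aa}=(\Psi'_{aa}/\Psi_{aa})^{1/2}+O(\varepsilon)$.
Substituting into the case $(a,b)=(j,l)$ and passing to the estimates, we obtain
\[
 T_{jl}=\sqrt{\frac{\Theta_{jj}\Theta'_{ll}}{\Psi_{jj}\Psi'_{ll}}}\,
 (\rho'_{jl}-\rho_{jl})+O(\varepsilon).
\]
The square root is at least one, again by block inversion. For $c$ small enough
the error is below $\theta/2$, which proves (b). \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\subsection{Reduction to marginal densities}
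In each class, multiply every unit by $\bar\Gamma^{-1/2}$ and then by a rotation
that diagonalizes the $2\times2$ matrix accompanying $H$. These invertible maps
act within units. They turn the data into a $4n\times d_0$ matrix with one column
per unit. Under $\PP_0$ its entries are independent standard normals. Under
$\PP_1$, given $\Pi$ and the planted list, its rows are independent, and on the
planted columns a row has covariance $I+\alpha_iH$. Here
$\alpha_1,\dots,\alpha_4$ are absolute constants, each used by $n$ rows, and the
eigenvalues $1+4\alpha_i/5$ and $1-\alpha_i/5$ are positive. A statistic of
coordinate degree at most $t$ is a sum of functions of at most $t$ columns. A
leftover variable can be integrated out, which preserves both means and does not
increase the variance.

Let $L$ be any probability density of $p$ columns with respect to the standard
Gaussian law, with marginals $L_T$ for $T\subseteq[p]$. Plant it on a uniformly
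random ordered list of $p$ columns. We claim that if
\begin{equation}\label{eq:goal}
 \E_0L_T^2\le d^{|T|/6}\qquad\text{for }1\le|T|\le t,
\end{equation}
then the inequality in part (a) holds.

To see this, use the orthogonal Efron--Stein decomposition
$f=\sum_{|U|\le t}f^{=U}$ over sets $U$ of columns, as in \cite{Kunisky}. Let
$\mathcal L_U$ be the marginal density of the columns $U$ under the planted law.
Let $\mathcal L^{=U}=\prod_{i\in U}(I-\E^{(i)})\mathcal L_U$, where $\E^{(i)}$
integrates out column $i$. Then
\[
 \E_1f-\E_0f=\sum_{1\le|U|\le t}\E_0\bigl[f^{=U}\mathcal L^{=U}\bigr].
\]
The density $\mathcal L_U$ is an average over lists. The orthogonal projection
$\prod_{i\in U}(I-\E^{(i)})$ kills the contribution of any list that does not
contain all of $U$. A list contains $U$ with probability at most
$(p/d_0)^{|U|}$. Hence
\[
 \sum_{1\le|U|\le t}\E_0(\mathcal L^{=U})^2
 \le\sum_{u\ge1}\binom{d_0}{u}\Bigl(\frac p{d_0}\Bigr)^{2u}d^{u/6}
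 \le\sum_{u\ge1}\Bigl(\frac{p^2d^{1/6}}{d_0}\Bigr)^u\le Cd^{-1/6},
\]
since $p\le d^{1/3}$. The claim follows by Cauchy--Schwarz. If \eqref{eq:goal}
holds for all $T$, the same bound controls the full $\chi^2$ divergence, and so
the total variation distance tends to zero.

Write $L_T^H$ for the marginal density given $H$. A Gaussian integral gives
\begin{equation}\label{eq:gauss}
 \E_0\bigl[L_T^HL_T^{\tilde H}\bigr]
 =\prod_{i=1}^4\det\bigl(I-\alpha_i^2H_T\tilde H_T\bigr)^{-n/2}
\end{equation}
whenever all the matrices $\alpha_iH_T$ and $\alpha_i\tilde H_T$ have operator
norm less than one.

\subsection{Part (a) for $t\le\log d$}
Identify $[p]$ with a vector space over $\mathbb F_5$, put
$\omega=e^{2\pi\mathrm i/5}$, and take the deterministic matrix
\[
 \Pi_{yz}=\frac1p\sum_{\xi:\ \xi\cdot\xi=0}\omega^{\xi\cdot(y-z)}
 =\frac1{5p}\sum_{k\in\mathbb F_5}\sum_\xi\omega^{k\,\xi\cdot\xi+\xi\cdot(y-z)} .
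\]
It projects onto a set of characters closed under conjugation, so it is a real
orthogonal projection. The term $k=0$ is $I/5$. For $k\ne0$ the inner sum is a
quadratic Gauss sum, of modulus $\sqrt p$. Thus $\norm H_\infty\le p^{-1/2}$.

For $|T|=u\le t$ we get $\nF{H_T}\le u/\sqrt p=o(1)$, because $s\ge\log^3d$. By
\eqref{eq:gauss}, $\E_0L_T^2\le\exp(Cnu^2/p)$. In this range
$n\le c\,n_t\le10cp\log d/t$, so \eqref{eq:goal} holds for $c$ small enough.

\subsection{Part (a) for $\log d\le t\le cs$}\label{app:haar}
Now let $\Pi=O\Pi_0O^\top$, where $\Pi_0$ is a fixed projection of rank $p/5$ and
$O$ is Haar distributed on $SO(p)$. Then $\E H=0$, $\tr H=0$ and $\nop H\le1$. We
use concentration on $SO(p)$ \cite[Chapter~5]{Meckes}: a function $\varphi$ that
is $\kappa$-Lipschitz in the Frobenius norm satisfies
\begin{equation}\label{eq:SO}
 \E\exp\bigl(\nu(\varphi-\E\varphi)\bigr)\le\exp(C\nu^2\kappa^2/p),
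 \qquad\nu\in\mathbb R .
\end{equation}
The map $O\mapsto H$ is $2$-Lipschitz.

\begin{lemma}\label{lem:det}
Let $R$ be a fixed symmetric $p\times p$ matrix with $\nop R\le1/2$, and suppose
that $\sigma(R):=\nF R+|\tr R|\le\sqrt p/100$. Then for $\nu\ge1$,
\[
 \E\det(I-HR)^{-\nu}\le
 \exp\Bigl(\frac{C\nu\sigma(R)^2}{p}+\frac{C\nu^2\nF R^2}{p}\Bigr).
\]
\end{lemma}

\begin{proof}
The function $\varphi=\log\det(I-HR)$ is $2\nF R$-Lipschitz in $H$ on the
operator-norm unit ball. Applying \eqref{eq:SO} with exponents $1$ and $-\nu$
gives
\[
 \E e^{-\nu\varphi}\le(\E e^{\varphi})^{-\nu}\exp(C\nu^2\nF R^2/p).
\]
It remains to bound $\E e^\varphi$ from below. Let $e_k(X)$ be the $k$th
elementary symmetric function of the eigenvalues of $X$. Every squared
$k\times k$ minor of $O$ has mean $1/\binom pk$. So the Cauchy--Binet formula
gives the finite free convolution identity \cite{MSS}
\[
 \E\det(I-HR)=\sum_{k=0}^p(-1)^k\frac{e_k(H)\,e_k(R)}{\binom pk}.
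\]
For symmetric $X$ and complex $z$, the inequality
$|1+w|\le\exp(\operatorname{Re}w+|w|^2/2)$ gives
\[
 |\det(I+zX)|\le\exp\bigl(|z||\tr X|+|z|^2\nF X^2/2\bigr).
\]
Cauchy's estimate on the circle $|z|=\sqrt k/\sigma(X)$ then yields
$|e_k(X)|\le(5\sigma(X)/\sqrt k)^k$. We have $\sigma(H)\le\sqrt p$ and
$\binom pk\ge(p/k)^k$, so the $k$th term has modulus at most
$(25\sigma(R)/\sqrt p)^k$. The term $k=1$ vanishes because $\tr H=0$. Therefore
$\E e^\varphi\ge1-\frac43(25\sigma(R))^2/p\ge\exp(-C\sigma(R)^2/p)$.
\end{proof}

Let $\mathcal E$ be the event that, for every nonempty $T\subseteq[p]$, with
$u=|T|$ and $\ell=\log(ep/u)$,
\begin{equation}\label{eq:E}
 \nop{H_T}^2\le\frac{Cu\ell}p,\qquad
 \nF{H_T}^2\le\frac{C(u^2+u\ell)}p,\qquad
 (\tr H_T)^2\le\frac{Cu^2\ell}p .
\end{equation}
This event has probability $1-o(1)$. Indeed, apply \eqref{eq:SO} to three kinds
of functions:
\begin{itemize}
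\item $v^\top H_Tv$ for $v$ in a $1/4$-net of the sphere with at most $9^u$
points, which is centered and $2$-Lipschitz;
\item $\nF{H_T}$, which is $2$-Lipschitz and has mean at most $Cu/\sqrt p$,
since each entry of $H$ has variance at most $C/p$;
\item $\tr H_T$, which is centered and $2\sqrt u$-Lipschitz.
\end{itemize}
For $C$ large, each $T$ fails with probability at most $e^{-2u\ell}$. There are
at most $e^{u\ell}$ sets of size $u$, and $\sum_ue^{-u\ell}=o(1)$.

As the prior, take the law of $\Pi$ conditioned on $\mathcal E$. Let
$u\le c_1p$, with $c_1$ a small absolute constant. By \eqref{eq:E}, formula
\eqref{eq:gauss} applies to two independent draws $H,\tilde H$ from this prior.
Also, $R=\alpha_i^2\tilde H_T$, padded with zeros, meets the conditions of
Lemma~\ref{lem:det}. Fix $\tilde H$ and remove the conditioning on $H$, at the
cost of a factor $2$. Apply H\"older's inequality to the four determinants, and
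then the lemma with $\nu=2n$. For $n\le p$ this gives
\begin{equation}\label{eq:small}
 \E_0L_T^2\le2\exp\Bigl(\frac{Cnu^2\ell}{p^2}+\frac{Cn^2(u^2+u\ell)}{p^2}\Bigr)
 \le2\exp\Bigl(Cu+Cu\,\frac{n^2(u+\log d)}{p^2}\Bigr),
\end{equation}
where we used $u\ell\le p$ and $\ell\le\log d$.

In the present range $n\le c\,n_t\le10cp\sqrt{\log d/t}$. For $c$ small we thus
have $n\le p$ and $t\le c_1p$, and \eqref{eq:small} is at most
$2\exp(Cu+Cc^2u\log d)$ for $u\le t$. This gives \eqref{eq:goal} for large $d$
and completes part (a).

\subsection{Part (b)}
Discarding observations cannot increase total variation distance, so take
$n=\lfloor c\sqrt{s\log d}\rfloor$. Put $r=4n$. Then $r\to\infty$ and $r=o(p)$.
Use the Haar prior of Appendix~\ref{app:haar}, without conditioning. Large sets
$T$ need a different bound, because \eqref{eq:gauss} no longer applies to them.

Let $X$ be the $r\times p$ matrix of planted columns and $S=XX^\top$. Its planted
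and null laws are both invariant under $X\mapsto XO$ for orthogonal $O$. Hence
the likelihood ratio is $g(S)/g_p(S)$, where $g$ is the planted density of $S$
and $g_\nu$ is the standard $r\times r$ Wishart density with $\nu$ degrees of
freedom:
\[
 g_\nu(S)=\frac{(\det S)^{(\nu-r-1)/2}e^{-\tr S/2}}
 {2^{\nu r/2}\pi^{r(r-1)/4}\prod_{i=1}^r\Gamma((\nu+1-i)/2)} .
\]
Here $\Gamma(\cdot)$ is Euler's function. The maximum $\bar g_\nu$ of $g_\nu$ is
attained at $(\nu-r-1)I$. Since $(\log\Gamma)'(x)\le\log x$, for $\nu\ge2(r+1)$
we have
\[
 \frac{d}{d\nu}\log\bar g_\nu\ge\frac r2\log\frac{\nu-r-1}{\nu}
 \ge-\frac{r(r+1)}\nu .
\]
Thus $\bar g_{4p/5}\le e^{Cr^2}\bar g_p$.

In an eigenbasis of $\Pi$, we see that $S$ is a sum of two independent Wishart
matrices. They have $p/5$ and $4p/5$ degrees of freedom, and diagonal scale
matrices with entries $1+4\alpha_i/5$ and $1-\alpha_i/5$, respectively. In
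particular $\E S=pI$. The density of the sum is at most the maximum density of
the second summand, so
\[
 g\le e^{Cr^2}\bar g_{4p/5}\le e^{Cr^2}\bar g_p .
\]
By the standard bounds on the extreme singular values of a Gaussian matrix, the
event $\mathcal F=\{\nop{S-pI}\le C\sqrt{pr}\}$ has planted probability $1-o(1)$.
On $\mathcal F$, the eigenvalues $\kappa_i$ of $S/(p-r-1)$ are
$1+O(\sqrt{r/p})$. Therefore
\[
 \log\frac{g_p(S)}{\bar g_p}
 =\frac{p-r-1}2\sum_{i=1}^r(\log\kappa_i-\kappa_i+1)\ge-Cr^2 .
\]
So the likelihood ratio is at most $e^{Cn^2}$ on $\mathcal F$.

Condition the joint law of $(\Pi,X)$ on $\mathcal E\cap\mathcal F$. This changes
the planted law by $o(1)$ in total variation. Let $\tilde L$ be the resulting
density of $X$. For large $d$ we have both $\tilde L\le2e^{Cn^2}$ and
$\tilde L\le2L$, where $L$ is the density in Appendix~\ref{app:haar}. These
inequalities pass to the marginals. Note that $n^2\le5c^2p\log d$.

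If $u=|T|\le c_1p$, then \eqref{eq:small} gives
$\E_0\tilde L_T^2\le8\exp(Cu+Cc^2u\log d)$. If $u>c_1p$, then
\[
 \E_0\tilde L_T^2\le\sup\tilde L_T\le2e^{Cn^2}\le2\exp(Cc^2u\log d/c_1).
\]
For $c$ small enough and $d$ large, \eqref{eq:goal} therefore holds for
$\tilde L$ and every nonempty $T$. Hence the conditioned planted law is within
$o(1)$ of $\PP_0$ in total variation, and so is $\PP_1$. \qed

\begin{thebibliography}{99}
\bibitem{Adamczak} R. Adamczak. A note on the Hanson--Wright inequality for
random vectors with dependencies. \emph{Electron. Commun. Probab.} 20, 2015.
\bibitem{BK} R. F. Barber and M. Kolar. ROCKET: Robust confidence intervals via
Kendall's tau for transelliptical graphical models. \emph{Ann. Statist.} 46, 2018.
\bibitem{BR} Q. Berthet and P. Rigollet. Optimal detection of sparse principal
components in high dimension. \emph{Ann. Statist.} 41, 2013.
\bibitem{CW} T. T. Cai and Y. Wu. Statistical and computational limits for sparse
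matrix detection. \emph{Ann. Statist.} 48, 2020.
\bibitem{CZ} T. T. Cai and L. Zhang. A convex optimization approach to
high-dimensional sparse quadratic discriminant analysis. \emph{Ann. Statist.} 49,
2021.
\bibitem{DKWB} Y. Ding, D. Kunisky, A. S. Wein and A. S. Bandeira.
Subexponential-time algorithms for sparse PCA. \emph{Found. Comput. Math.} 24,
2024.
\bibitem{GNS17} A. Gangrade, B. Nazer and V. Saligrama. Lower bounds for
two-sample structural change detection in Ising and Gaussian models.
arXiv:1710.10366, 2017.
\bibitem{GNS20} A. Gangrade, B. Nazer and V. Saligrama. Limits on testing
structural changes in Ising models. arXiv:2011.03678, 2020.
\bibitem{Hopkins} S. B. Hopkins. \emph{Statistical Inference and the Sum of
Squares Method}. PhD thesis, Cornell University, 2018.
\bibitem{KKMM} J. Kelner, F. Koehler, R. Meka and A. Moitra. Learning some
popular Gaussian graphical models without condition number bounds.
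\emph{NeurIPS}, 2020.
\bibitem{Kunisky} D. Kunisky. Low coordinate degree algorithms I: Universality of
computational thresholds for hypothesis testing. arXiv:2403.07862, 2024.
\bibitem{LC} J. Li and S. X. Chen. Two sample tests for high-dimensional
covariance matrices. \emph{Ann. Statist.} 40, 2012.
\bibitem{LLW} H. Liu, J. Lafferty and L. Wasserman. The nonparanormal:
Semiparametric estimation of high dimensional undirected graphs. \emph{J. Mach.
Learn. Res.} 10, 2009.
\bibitem{Liu} W. Liu. Structural similarity and difference testing on multiple
sparse Gaussian graphical models. \emph{Ann. Statist.} 45, 2017.
\bibitem{MSS} A. W. Marcus, D. A. Spielman and N. Srivastava. Finite free
convolutions of polynomials. \emph{Probab. Theory Related Fields} 182, 2022.
\bibitem{Meckes} E. S. Meckes. \emph{The Random Matrix Theory of the Classical
Compact Groups}. Cambridge University Press, 2019.
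\bibitem{NM} M. Nikahd and S. A. Motahari. Efficient learning of differential
network in multi-source non-paranormal graphical models. arXiv:2410.02496, 2024.
\bibitem{RV} M. Rudelson and R. Vershynin. Hanson--Wright inequality and
sub-Gaussian concentration. \emph{Electron. Commun. Probab.} 18, 2013.
\bibitem{Shojaie} A. Shojaie. Differential network analysis: A statistical
perspective. arXiv:2003.04235, 2020.
\bibitem{XuGu} P. Xu and Q. Gu. Semiparametric differential graph models.
\emph{NeurIPS}, 2016.
\bibitem{Yuan} H. Yuan, R. Xi, C. Chen and M. Deng. Differential network analysis
via lasso penalized D-trace loss. \emph{Biometrika} 104, 2017.
\bibitem{ZMK} B. Zhao, C. Ma and M. Kolar. Trans-Glasso: A transfer learning
approach to precision matrix estimation. arXiv:2411.15624, 2024.
\bibitem{ZCL} S. D. Zhao, T. T. Cai and H. Li. Direct estimation of differential
networks. \emph{Biometrika} 101, 2014.
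\end{thebibliography}

\end{document}
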